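# On the exact Bahadur slope of the Lilliefors, Cramér–von Mises and Anderson–Darling tests of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the weighted Lilliefors and Cramér–von Mises tests of normality have exact Bahadur slopes, given by a maximum entropy problem. For the integral tests, one value of the statistic must be excluded if the weight vanishes near the origin, and an example shows that this is necessary. The weights may be unbounded, and we find their largest possible order of growth.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a c.d.f. $F$. We study the testing problem

$$H_0: F\text{ is normal},\quad\text{versus}\quad H_1: F\text{ is not normal}.$$

Let $\bar X_n$ be the sample mean, $s_n^2=(n-1)^{-1}\sum_{j=1}^n(X_j-\bar X_n)^2$, and $F_n$ the empirical c.d.f. Write $\gamma$, $\phi$ and $\Phi$ for the standard normal law, density and c.d.f., and put $q=1-\Phi$. The weighted Lilliefors test rejects $H_0$ when

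$$T_n=\sup_{t\in\mathbb R}|F_n(\bar X_n+s_nt)-\Phi(t)|\,\psi(t) \tag{1.1}$$

is large. Here $\psi\ge0$ is locally bounded and not identically zero. The test in [11] has $\psi\equiv1$. The weighted Cramér–von Mises test uses

$$T_n=\Big(\int[F_n(\bar X_n+s_nt)-\Phi(t)]^2\,w(dt)\Big)^{1/2}, \tag{1.2}$$

where $w\ne0$ is a Borel measure which is finite on compact sets. The classical test has $w=\gamma$, and the Anderson–Darling test [2] has $dw=d\gamma/(\Phi q)$.

Both statistics are location and scale invariant, so the $p$–value is $H_n(T_n)$, where $H_n(u)=P_\Phi(T_n\ge u)$. Following Bahadur [4], the test has *exact slope* $c(F)\in[0,\infty]$ if

$$\lim_{n\to\infty}-2n^{-1}\ln H_n(T_n)=c(F)\quad\text{a.s.} \tag{1.3}$$

when the data come from $F$.

For a simple null hypothesis, the exact slopes are classical (see [1] and [13]). Groeneboom and Shorack [8] treated unbounded weights in that setting. Their critical weight for the Kolmogorov–Smirnov statistic is $-\ln(\Phi q)$, which has order $t^2$.

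Much less is known when parameters are estimated. Nikitin and Tchirina [14] solved the problem for the Lilliefors test of exponentiality. For normality, Arcones [3, Theorems 2.2 and 2.3] considered bounded $\psi$, finite absolutely continuous $w$, and continuous $F$ with finite variance. He bounded the lower and upper limits in (1.3) by the two one-sided limits of a function defined on the dual of an Orlicz space. Whether these bounds agree was left undecided. Milošević, Nikitin and Obradović [12] note that only these estimates are available, and they compute approximate slopes instead.

We obtain the following results.

- For (1.1), the bounds in [3] agree for every bounded $\psi$. The exact slope exists whenever $\psi(t)=O(t^2)$, and it is an explicit infimum over two real variables.
- For (1.2), the exact slope exists whenever $w([-x,x])=O(x^4)$. If $w$ vanishes near $0$, one value of the limit of $T_n$ is excluded, and at that value (1.3) can fail.
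- The growth conditions are sharp. Without them the slope is zero at every alternative with finite variance.
- The three classical tests have an exact slope at every nondegenerate $F$, with no continuity or moment assumption. Near $H_0$, the exact slopes are equivalent to the approximate slopes in [12].

We start from a large deviation principle (LDP) for the standardized sample. It is a centered version of the LDP for a uniform point on a sphere, due to Ben Arous, Dembo and Guionnet [5, Theorem 6.6] (see also Kim and Ramanan [10]). The main work is to prove that the resulting rate is continuous. For (1.1), this rests on an inequality between two maximum entropy problems (Lemma 4.4).

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main results

Let $\|g\|=\sup_t|g(t)|\psi(t)$ in the case (1.1), and $\|g\|=(\int g^2dw)^{1/2}$ in the case (1.2). For a law $\nu$ with c.d.f. $F_\nu$, put $T(\nu)=\|F_\nu-\Phi\|$. Then $T_n=T(L_n)$, where $L_n$ is the empirical measure of $Y_j=(X_j-\bar X_n)/s_n$, $1\le j\le n$. The measure $L_n$ belongs to

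$$\mathcal K=\Big\{\nu:\ \int x\,d\nu=0,\quad m_2(\nu):=\int x^2d\nu\le1\Big\},$$

which is a convex and weakly compact set of laws.

Let $h(\nu)=-\int f\ln f$ if $\nu$ has a density $f$, and $h(\nu)=-\infty$ otherwise. Let $h_0=h(\gamma)=\frac12\ln(2\pi e)$. Define

$$I(\nu)=h_0-h(\nu),\qquad G(u)=\inf\{I(\nu):\nu\in\mathcal K,\ T(\nu)\ge u\}, \tag{2.1}$$

with $\inf\emptyset=\infty$.

To measure the growth of the weight, let $e_x$ be the indicator of $[0,x)$ if $x\ge0$, and of $[x,0)$ if $x<0$. Put

$$N(x)=\|e_x\|,\qquad \kappa=\limsup_{|x|\to\infty}N(x)/x^2 .$$

Thus $\kappa<\infty$ means $\psi(t)=O(t^2)$ or $w([-x,x])=O(x^4)$, respectively. The condition $\kappa=0$ means the same with $o$ in place of $O$.

For a nondegenerate $F$ with finite variance, let $\nu_F$ be the law of $(X_1-\mu_F)/\sigma_F$, where $\mu_F$ and $\sigma_F^2$ are the mean and the variance. If $E_F[X_1^2]=\infty$, let $\nu_F=\delta_0$.

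Call a law *compatible* if $\psi$ is continuous at its atoms, in the case (1.1), or if $w$ gives no mass to its atoms, in the case (1.2). Call a nondegenerate $F$ *admissible* if $\nu_F$ is compatible and either $F$ has finite variance or $\kappa=0$. Every continuous $F$ with finite variance is admissible for every weight.

We begin with the null large deviations of the statistic (1.1).

**Lemma 2.1.** *Consider (1.1) with $\psi(t)=O(t^2)$. Then $G:[0,\infty)\to[0,\infty]$ is continuous, $G(u)>0$ for $u>0$, and*

$$\lim_{n\to\infty}n^{-1}\ln H_n(u_n)=-G(u)\quad\text{whenever }u_n\to u\in[0,\infty). \tag{2.2}$$

*Moreover,*

$$G(u)=\inf\Big\{p\ln\frac p{q(s)}+(1-p)\ln\frac{1-p}{\Phi(s)}-\frac{sd}2+\frac{\ln v}2:\ \ \psi(t)|p-q(t)|\ge u\Big\}, \tag{2.3}$$

*where the infimum is over $s\in\mathbb R$ and $0<p<1$, and*

$$d=\frac{(p-q(s))\phi(s)}{q(s)\Phi(s)},\qquad v=1+sd-d^2,\qquad t=\frac{s-d}{\sqrt v}.$$

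**Theorem 2.1.** *Consider (1.1) with $\psi(t)=O(t^2)$. At every admissible $F$, the exact slope exists and*

$$c(F)=2G(T(\nu_F)). \tag{2.4}$$

For bounded $\psi$, let $G^{\rm Li}$ be the function in [3]. Lemma 2.1 of [3] and (2.2) give $G^{\rm Li}(u)\le G(u)\le G^{\rm Li}(u+\delta)$ for all $\delta>0$. Since $G$ is continuous, $G^{\rm Li}=G$. So all the inequalities in Theorem 2.2 of [3] are equalities.

For the statistic (1.2), put $u_0=T(\delta_0)$. Call $u\ge0$ *regular* if $0\in\operatorname{supp}w$ or $u\ne u_0$.

**Lemma 2.2.** *Consider (1.2) with $w([-x,x])=O(x^4)$. Then $G(u)>0$ for $u>0$. At every regular $u$, the function $G$ is continuous and (2.2) holds.*

**Theorem 2.2.** *Consider (1.2) with $w([-x,x])=O(x^4)$. If $F$ is admissible and $T(\nu_F)$ is regular, then the exact slope exists and is given by (2.4).*

The next theorem covers all the remaining weights.

**Theorem 2.3.** *For either statistic, if $\kappa=\infty$, then $c(F)=0$ for every nondegenerate $F$ with finite variance.*

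Finally, we consider alternatives close to $H_0$. Let

$$C(s,t)=\Phi(s\wedge t)-\Phi(s)\Phi(t)-(1+st/2)\phi(s)\phi(t)$$

be the covariance function of Kac, Kiefer and Wolfowitz [9]. In the case (1.1), let $\sigma^2=\sup_t\psi(t)^2C(t,t)$. In the case (1.2), let $\sigma^2$ be the largest eigenvalue of the operator with kernel $C$ on $L^2(w)$.

**Theorem 2.4.** *For either statistic, if $\kappa<\infty$, then $0<\sigma<\infty$ and $G(u)\sim u^2/(2\sigma^2)$ as $u\downarrow0$. Hence the slopes (2.4) satisfy*

$$c(F)\sim T(\nu_F)^2/\sigma^2\quad\text{as }T(\nu_F)\downarrow0. \tag{2.5}$$

## 3. Examples

The Lilliefors, Cramér–von Mises and Anderson–Darling tests all have $\kappa=0$. For the last one, $w$ has infinite mass, but $w([-x,x])\sim x^2$. For these three tests every law is compatible, and both measures $w$ have full support. Therefore (2.4) holds for every nondegenerate $F$, including discrete and heavy-tailed ones.

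The right side of (2.5) is the approximate slope used in [12]. Thus the local slopes found there for these three tests are also their exact local slopes.

For the Lilliefors test, $\frac d{dt}C(t,t)=-\phi(t)\int_0^t(1-x^2)^2\phi(x)\,dx$. Hence $\sigma^2=C(0,0)=\frac14-\frac1{2\pi}$, and (2.5) becomes

$$c(F)\sim\frac{4\pi}{\pi-2}\,\sup_t|F(\mu_F+\sigma_Ft)-\Phi(t)|^2 .$$

All alternatives with infinite second moment, such as the Cauchy distribution, have the same slope $2G(1/2)$. It is finite, as one sees by taking $t=0.2$ and $p=0.93$ in Lemma 4.3.

The last example shows that the regularity condition in Theorem 2.2 cannot be dropped, even for the weights and alternatives considered in [3].

**Proposition 3.1.** *Let $w$ be the restriction of $\gamma$ to $\{1/2\le|t|\le a\}$, with $a>1/2$ sufficiently close to $1/2$. There is a mixture $F$ of two normal distributions under which, a.s.,*

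$$\liminf_{n\to\infty}-2n^{-1}\ln H_n(T_n)\le2h_0,\qquad \limsup_{n\to\infty}-2n^{-1}\ln H_n(T_n)\ge2h_0+0.14 .$$

## 4. Proofs

Let $K(\nu|\mu)$ denote the Kullback–Leibler information. We use Sanov's theorem and the lower bound in Stein's lemma (see [7]). The latter says that

$$\nu^n(E_n)\to1\quad\text{implies}\quad\liminf n^{-1}\ln\mu^n(E_n)\ge-K(\nu|\mu). \tag{4.1}$$

We also use the concavity of $h$ and Gibbs' inequality $h(\nu)\le-\int\ln f\,d\nu$, valid for any density $f$. Four lemmas are needed.

**Lemma 4.1.** *The function $I$ is convex and lower semicontinuous on $\mathcal K$, and vanishes only at $\gamma$. Under $H_0$, $L_n$ satisfies the LDP in $\mathcal K$ with speed $n$ and rate function $I$.*

*Proof.* Let $\gamma_b=N(0,b^2)$. For $\nu\in\mathcal K$,

$$K(\nu|\gamma_b)-K(\gamma|\gamma_b)=I(\nu)-\frac{1-m_2(\nu)}{2b^2}. \tag{4.2}$$

So $I$ is the supremum over $b$ of the left side, and $I\ge K(\cdot|\gamma)$. This proves the first assertion.

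If $m_2(\nu)=1$, then $L_n\to\nu$ under sampling from $\nu$, and (4.1) gives the lower bound for neighborhoods of $\nu$. If $m_2(\nu)<1$, choose $b>1$ so that $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\gamma_b$ has second moment $1$. Then $\nu_\varepsilon\to\nu$ as $\varepsilon\to0$, and $I(\nu_\varepsilon)\le I(\nu)$. The lower bound follows in this case too.

For the upper bound, fix $\nu\in\mathcal K$ and $\ell<I(\nu)$. Choose $b$ with $K(\nu|\gamma_b)>\ell+K(\gamma|\gamma_b)$, and sample from $\gamma_b$. This does not change the law of $L_n$. Let $P_n$ be the empirical measure of the $X_j$. By Sanov's theorem, $\nu$ has a weak neighborhood $\mathcal V$ with

$$\limsup n^{-1}\ln P(P_n\in\mathcal V)\le-\ell-K(\gamma|\gamma_b).$$

Let $E_n=\{|\bar X_n|\le\delta,\ |s_n-1|\le\delta\}$. For small $\delta$ and a small neighborhood $\mathcal U$ of $\nu$, we have $\{L_n\in\mathcal U\}\cap E_n\subset\{P_n\in\mathcal V\}$. For normal samples, $L_n$ is independent of $(\bar X_n,s_n)$. Also, $\liminf n^{-1}\ln P(E_n)\ge-K(\gamma|\gamma_b)$ by (4.1). Hence $\limsup n^{-1}\ln P(L_n\in\mathcal U)\le-\ell$. Compactness of $\mathcal K$ gives the bound for closed sets. □

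Write $a\oplus b=\max(a,b)$ in the case (1.1), and $a\oplus b=(a^2+b^2)^{1/2}$ in the case (1.2). With $\chi_R$ the indicator of $[-R,R]$,

$$\|g\|=\|g\chi_R\|\oplus\|g(1-\chi_R)\|. \tag{4.3}$$

Let $\bar\nu(t)=\int e_x(t)\,d\nu(x)$. This equals $1-F_\nu(t)$ for $t\ge0$ and $F_\nu(t)$ for $t<0$. By this and Minkowski's inequality,

$$|F_\nu-\Phi|=|\bar\nu-\bar\gamma|,\qquad\|\bar\nu\|\le\int N\,d\nu,\qquad\|\bar\nu(1-\chi_R)\|\le\int_{|x|>R}N\,d\nu. \tag{4.4}$$

In particular, $T$ is bounded on $\mathcal K$ if $\kappa<\infty$. In that case we define

$$T^*(\nu)=T(\nu)\oplus\kappa(1-m_2(\nu)).$$

The second term accounts for the variance that can escape to infinity.

**Lemma 4.2.** *Let $\kappa<\infty$.*

(i) *If $\nu_j\to\nu$ in $\mathcal K$ and $\nu$ is compatible, then $T(\nu)\le\liminf T(\nu_j)\le\limsup T(\nu_j)\le T^*(\nu)$.*

(ii) *If $\nu\in\mathcal K$ and $T^*(\nu)>u$, then $G(u+)\le I(\nu)$.*

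*Proof.* (i) We first show that

$$\liminf T(\nu_j)\ge T(\nu)\quad\text{and}\quad\limsup\|(F_{\nu_j}-\Phi)\chi_R\|\le T(\nu).$$

For (1.2), both follow from the convergence $F_{\nu_j}\to F_\nu$ $w$–a.e.

For (1.1), compatibility lets us compute $T(\nu)$ over the continuity points of $F_\nu$. This gives the first bound. For the second, let $t_j\to t$. If $t$ is not an atom, then $F_{\nu_j}(t_j)-F_\nu(t_j)\to0$ and $\psi(t_j)$ is bounded. If $t$ is an atom, then $\psi(t_j)\to\psi(t)$ and the limit points of $F_{\nu_j}(t_j)$ lie in $[F_\nu(t-),F_\nu(t)]$. In both cases $\limsup\psi(t_j)|F_{\nu_j}(t_j)-\Phi(t_j)|\le T(\nu)$.

Next, (4.4) and $m_2(\nu_j)\le1$ give

$$\limsup_j\|(F_{\nu_j}-\Phi)(1-\chi_R)\|\le\sup_{|x|>R}\frac{N(x)}{x^2}\Big(1-\int_{|x|<R}x^2d\nu\Big)+\int_{|x|>R}N\,d\gamma .$$

Apply (4.3) and let $R\to\infty$.

(ii) We may assume that $I(\nu)<\infty$ and $m_2(\nu)<1$. Choose $0<\delta<1-m_2(\nu)$ with $T(\nu)\oplus\kappa\delta>u$. Choose $|x_j|\to\infty$ with $N(x_j)/x_j^2\to\kappa$, and put $\varepsilon_j=\delta/x_j^2$. Let $\omega_j$ be uniform on the unit interval that starts at $x_j$ and points away from $0$. Put

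$$\nu_j=(1-\varepsilon_j)\,\nu(\cdot-a_j)+\varepsilon_j\omega_j,$$

where the shift $a_j\to0$ makes the mean zero. Since $m_2(\nu_j)\to m_2(\nu)+\delta<1$, eventually $\nu_j\in\mathcal K$. By concavity, $h(\nu_j)\ge(1-\varepsilon_j)h(\nu)$, so $\limsup I(\nu_j)\le I(\nu)$.

We have $F_{\nu_j}\to F_\nu$ uniformly, and $\bar\nu_j\ge\varepsilon_je_{x_j}$. Therefore

$$\|(\bar\nu_j-\bar\gamma)(1-\chi_R)\|\ge\varepsilon_j\big(N(x_j)-\|\chi_R\|\big)-\|\bar\gamma(1-\chi_R)\|.$$

Use (4.3), and let $j\to\infty$ and then $R\to\infty$. We get $\liminf T(\nu_j)\ge T(\nu)\oplus\kappa\delta>u$, which proves the claim. □

For $t\in\mathbb R$, define the open interval

$$J_t=\big\{p\in(0,1):-\sqrt{p/(1-p)}<t<\sqrt{(1-p)/p}\big\}.$$

For $t\ge0$, it equals $(0,(1+t^2)^{-1})$. Let $\Lambda(t,p)=\inf\{I(\nu):\nu\in\mathcal K,\ \nu(t,\infty)=p\}$.

**Lemma 4.3.** *If $\nu\in\mathcal K$ has a density and $p=\nu(t,\infty)\in(0,1)$, then $p\in J_t$. For $p\in J_t$, there is a unique density*

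$$f(x)=\exp\big(-a-bx-cx^2+\lambda1_{\{x>t\}}\big),\qquad c>0, \tag{4.5}$$

*with mean $0$, variance $1$ and mass $p$ on $(t,\infty)$. Its parameters are smooth in $(t,p)$, and it attains*

$$\Lambda(t,p)=h_0-a-c+\lambda p. \tag{4.6}$$

*Proof.* The covariance of $x$ and $1_{\{x>t\}}$ under $\nu$ is at most $\sqrt{p(1-p)}$. It is strictly larger than both $tp$ and $-t(1-p)$. Hence $p\in J_t$.

The densities (4.5) form a minimal exponential family with open natural parameter space. For such a family, the mean map is a bijection onto the interior of the convex hull of the support of the sufficient statistic [6, Theorem 3.6]. Here the statistic is $(x,x^2,1_{\{x>t\}})$.

Let $p\in J_t$. Take the law with mass $p$ at $\sqrt{(1-p)/p}$ and mass $1-p$ at $-\sqrt{p/(1-p)}$, convolve it with a narrow uniform law, and standardize. This gives a density under which the statistic has mean $(0,1,p)$. No nontrivial linear combination of $1,x,x^2,1_{\{x>t\}}$ vanishes a.s. under this density. So $(0,1,p)$ is an interior point.

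Smoothness follows from the implicit function theorem, because the covariance matrix of the statistic is nonsingular. Finally, let $\nu\in\mathcal K$ have $\nu(t,\infty)=p$. Gibbs' inequality gives $h(\nu)\le a+c-\lambda p$, with equality for $f$. □

The next lemma says that doubling a normal tail never costs more than removing it. This is why Theorem 2.1 has no exceptional value.

**Lemma 4.4.** *For every $t>0$, we have $2q(t)\in J_t$ and $\Lambda(t,2q(t))\le\Lambda(t,0)$.*

*Proof.* We omit the argument $t$ and put

$$r=\Phi-\tfrac12,\qquad\tau=2q(1+t^2),\qquad\xi=\frac\tau{t\phi},\qquad \eta=2r-t(1+t^2)\phi=\int_0^t(1-x^2)^2\phi(x)\,dx .$$

Since $1-2q=2r>2t\phi>2t^2q$, we have $\tau<1$, that is, $2q\in J_t$. Let $A(t)=\Lambda(t,2q(t))$ and $B(t)=\Lambda(t,0)$. We compare $A$ and $B$ through a differential inequality.

*Step 1: an identity for $A$.* Let $f$ be the density (4.5) with $p=2q$. Put $\Delta=f(t+)-f(t-)$, $D=\Delta/\phi$ and $P=f(t+)/\phi$. Integrating the derivatives of $f(x)$ and $xf(x)$ over $\mathbb R\setminus\{t\}$ gives

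$$b=\Delta,\qquad2c=1+t\Delta .$$

Substituting these and $-a=\ln f(t+)+bt+ct^2-\lambda$ in (4.6), we obtain

$$A=\ln P-2r\lambda+(r-\eta/2)D. \tag{4.7}$$

Differentiating $\int f=1$ in $t$ gives $-a'-c'+2q\lambda'=\Delta$. By (4.6), $A'=\Delta-2\lambda\phi$. Hence

$$A-rA'/\phi=\ln P-\eta D/2. \tag{4.8}$$

*Step 2: two bounds for $P$.* Gibbs' inequality gives $h_0\le-\int\ln f\,d\gamma=a+c-\lambda q$. So $0\le A\le\lambda q$, and therefore $\lambda\ge0$ and $D\ge0$. By (4.7),

$$\ln\frac{f(t-)}\phi=\ln P-\lambda=A-2q\lambda-(r-\eta/2)D\le0 .$$

Thus $P\le1+D$.

Next, let $S=b+2ct=t+(1+t^2)\Delta$, and note that $S\ge2ct$. The Mills ratio bound $q(s)/\phi(s)\ge(s+1/s)^{-1}$, $s>0$, gives

$$2q=f(t+)\int_0^\infty e^{-Sx-cx^2}dx\ge\frac{f(t+)}{S+2c/S}\ge\frac{f(t+)}{S+1/t}.$$

Thus $P\le\xi+\tau D$. By (4.8),

$$A-rA'/\phi\le U(t):=\max_{z\ge0}\big\{\ln\min(1+z,\ \xi+\tau z)-\eta z/2\big\}. \tag{4.9}$$

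The function $U$ is nonincreasing on $[1,\infty)$. Indeed, $\eta$ increases, $\tau'=4tq-2(1+t^2)\phi<0$ there, and $\xi=2+2t^{-1}\int_0^\infty x^2e^{-tx-x^2/2}dx$ decreases.

*Step 3: an identity for $B$.* Scaling gives $B(t)\le B(t')\le B(t)+\ln(t/t')$ for $0<t'<t$. So $B$ is continuous.

For $t\le1$, Gibbs' inequality shows that $B$ is attained by $f(x)=t^{-1}e^{x/t-1}1_{\{x\le t\}}$. Hence $B=h_0-1-\ln t$.

For $t>1$, condition a standard normal variable to be at most $s$, and standardize it. Put $m=\phi(s)/\Phi(s)$ and $v=1-m(s+m)$. The resulting density $f$ has right endpoint and boundary value

$$t=(s+m)/\sqrt v,\qquad f(t-)=m\sqrt v. \tag{4.10}$$

As $s\to\infty$, $t\to\infty$. As $s\to-\infty$, the law tends to a standardized reflected exponential law and $t\to1$. So every $t>1$ occurs. This density has the form $e^{-a-bx-cx^2}1_{\{x\le t\}}$ with $c>0$. As in Lemma 4.3, it is the unique minimizer, its parameters are smooth in $t$, and $B=h_0-a-c$.

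In both ranges put $\rho=f(t-)/\phi$. Then

$$B'=-\rho\phi\quad(t\neq1),\qquad B=\ln\rho-(r-\eta/2)\rho .$$

For $t\le1$ this is a direct check. For $t>1$ it is the computation of Step 1, with $\Delta=-f(t-)$ and $-a=\ln f(t-)+bt+ct^2$. Consequently,

$$B-rB'/\phi=B+r\rho=V(t):=\ln\rho+\eta\rho/2. \tag{4.11}$$

Since $I\ge K(\cdot|\gamma)$, we have $B\ge-\ln\Phi\ge q$. Hence $\rho\ge1$ and $V\ge q+r=1/2$.

On $(1,\infty)$, differentiating the two expressions for $V$ gives

$$V'=r\rho',\qquad\rho'\,(r-1/\rho-\eta/2)=\eta'\rho/2>0.$$

So $V'$ never vanishes, and $V$ is strictly monotone on $(1,\infty)$.

*Step 4: $U\le V$.* Suppose first that $t\le1$. The function $e\eta-2t\phi$ has derivative $\phi\,(1-t^2)\big(e(1-t^2)-2\big)$, so on $[0,1]$ it first increases and then decreases. It vanishes at $0$ and exceeds $0.05$ at $1$. Thus $\rho=1/(t\phi)\ge2/(e\eta)$. Using only the term $1+z$ in (4.9),

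$$U\le\ln\frac2{e\eta}+\frac\eta2\le\ln\rho+\frac{\eta\rho}2=V .$$

For $t>1$ we evaluate at five points: $t_0=1$, and the points $t_1,\dots,t_4$ given by (4.10) with the values of $s$ below. At each of them, the concave function in (4.9) is maximal at $z=\max\{(\xi-1)/(1-\tau),\ 2/\eta-\xi/\tau\}$. All entries are explicit in terms of $\phi$ and $\Phi$, and are accurate to within $0.001$.

| $i$ | $s$ | $t_i$ | $\eta$ | $\tau$ | $\xi$ | $\rho$ | $U(t_i)$ | $V(t_i)$ |
|---|---|---|---|---|---|---|---|---|
| 0 | – | 1.000 | 0.199 | 0.635 | 2.623 | – | 1.265 | – |
| 1 | 0.25 | 1.380 | 0.215 | 0.487 | 2.291 | 2.723 | 1.015 | 1.295 |
| 2 | 1.00 | 1.623 | 0.265 | 0.380 | 2.191 | 2.134 | 0.818 | 1.041 |
| 3 | 1.50 | 1.864 | 0.352 | 0.279 | 2.131 | 1.739 | 0.667 | 0.860 |
| 4 | 2.10 | 2.256 | 0.546 | 0.147 | 2.075 | 1.359 | 0.472 | 0.678 |

The last column shows that the monotone function $V$ is decreasing. For $t\in(t_i,t_{i+1}]$, we get $U(t)\le U(t_i)<V(t_{i+1})\le V(t)$. For $t\ge t_4$, we get $U(t)\le U(t_4)<1/2\le V(t)$.

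*Step 5: conclusion.* By (4.9), (4.11) and Step 4, for $t\ne1$,

$$\Big(\frac{B-A}r\Big)'\le-\frac\phi{r^2}(V-U)\le0 .$$

Since $B-A$ is continuous and $B\ge0$, it remains to show that $A(t)\to0$ as $t\to\infty$.

Put mass $p_t=1/(4(t+1)^2)$ uniformly on each of the intervals $\pm(t,t+1)$, and the remaining mass uniformly on $(-\frac12,\frac12)$. For large $t$ this law is in $\mathcal K$ and has density at most $1$, so its value of $I$ is at most $h_0$. Mix it with $\gamma$, giving it weight $q/(p_t-q)$. The mixture has mass $2q$ on $(t,\infty)$. By convexity, $A\le h_0q/(p_t-q)\to0$. □

We prove Theorem 2.4 first, because it gives the continuity of $G$ at $0$.

*Proof of Theorem 2.4.* Let $k_t(x)=1_{\{x\le t\}}-1_{\{0\le t\}}$, so that $|k_t(x)|=e_x(t)$. In the case (1.1), let $\mathcal F$ consist of the functions $\pm\psi(t)k_t$. In the case (1.2), let it consist of the functions $\int\alpha(t)k_t\,w(dt)$ with $\|\alpha\|\le1$. Then

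$$T(\nu)=\sup_{f\in\mathcal F}\int f\,d(\nu-\gamma),\qquad |f(x)|\le N(x)\le M(1+x^2)\quad(f\in\mathcal F),$$

for a constant $M$.

Write $f=f^\perp+a+bx+c(x^2-1)$, with $f^\perp$ orthogonal to $1,x,x^2$ in $L^2(\gamma)$. The coefficients and $\sup_x|f^\perp(x)|/(1+x^2)$ are bounded uniformly over $\mathcal F$. A direct computation gives $\int k_s^\perp k_t^\perp d\gamma=C(s,t)$. Hence $\sigma^2=\sup_{\mathcal F}\int(f^\perp)^2d\gamma<\infty$. It is positive because $C(t,t)>0$ for all $t$. In the case (1.2), the operator is compact, since its trace is at most $\int N^2d\gamma$.

Let $\nu\in\mathcal K$, and let $\lambda>0$ be so small that $\lambda|c|\le1/2$ throughout $\mathcal F$. By the variational inequality for $K$, and (4.2) with $b=1$,

$$\lambda\int f\,d(\nu-\gamma)\le\lambda\int f^\perp d\nu+\frac{1-m_2(\nu)}2\le I(\nu)+\ln\int e^{\lambda f^\perp}d\gamma\le I(\nu)+\frac{\lambda^2\sigma^2}2+O(\lambda^3),$$

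uniformly in $f$ and $\nu$ as $\lambda\to0$. Taking $\lambda=u/\sigma^2$ gives $G(u)\ge u^2/(2\sigma^2)-O(u^3)$.

Conversely, let $0<\sigma_1<\sigma$. Bounded functions are dense in the orthogonal complement of $1,x,x^2$. So there are $f\in\mathcal F$ and a bounded $g$ in this complement with $\int g^2d\gamma=1$ and $\int fg\,d\gamma\ge\sigma_1$. For small $u$, the law $\nu=(1+ug/\sigma_1)\gamma$ lies in $\mathcal K$ and has $T(\nu)\ge u$. Also $I(\nu)=u^2/(2\sigma_1^2)+O(u^3)$. Let $\sigma_1\uparrow\sigma$. □

*Proof of Lemmas 2.1 and 2.2.* We first show that, if $u_n\to u$,

$$-G(u+)\le\liminf n^{-1}\ln H_n(u_n)\le\limsup n^{-1}\ln H_n(u_n)\le-G(u-), \tag{4.12}$$

where $G(0-)=0$. Laws with $I<\infty$ have densities, so they are compatible.

If $I(\nu)<\infty$ and $T(\nu)>v>u$, then Lemma 4.2(i) shows that $T>v$ on a neighborhood of $\nu$. Lemma 4.1 then gives the lower bound. For the upper bound, let $0<v<u$, and let $\nu$ lie in the closure of $\{T\ge v\}$, with $I(\nu)<\infty$. By Lemma 4.2, $T^*(\nu)\ge v$ and hence $I(\nu)\ge G(v-)$. Apply Lemma 4.1 and let $v\uparrow u$. This proves (4.12).

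By Theorem 2.4 and monotonicity, $G$ is continuous at $0$ and positive on $(0,\infty)$. It remains to prove $G(u+)\le G(u-)$ when $u>0$, $G(u-)<\infty$ and, in the case (1.2), $u$ is regular.

Choose $\nu_j\in\mathcal K$ with $T(\nu_j)\ge u-1/j$ and $I(\nu_j)\le G(u-)+1/j$. By Lemmas 4.1 and 4.2(i), a limit point $\nu$ satisfies

$$I(\nu)\le G(u-),\qquad T^*(\nu)\ge u.$$

By Lemma 4.2(ii), it is enough to show that

$$\text{for each }\varepsilon>0\text{ there is }\nu'\in\mathcal K\text{ with }T^*(\nu')>u\text{ and }I(\nu')\le I(\nu)+\varepsilon. \tag{4.13}$$

For $0<\theta<1$, let $\nu^\theta$ be the image of $\nu$ under $x\mapsto\theta x$. Then $I(\nu^\theta)=I(\nu)-\ln\theta$ and $m_2(\nu^\theta)<m_2(\nu)$.

*The statistic (1.1).* If $\kappa(1-m_2(\nu))\ge u$, take $\nu'=\nu^\theta$ with $\theta$ near $1$.

Otherwise $T(\nu)\ge u$. By (4.4), $\psi(t)|F_\nu(t)-\Phi(t)|\to0$ as $|t|\to\infty$. So there are $t_j\to t\in\mathbb R$ with $\psi(t_j)\to\psi_*<\infty$ and

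$$\psi_*|p-q(t)|\ge u,\qquad\text{where }p=\nu(t,\infty).$$

Every law $\nu'$ with a density satisfies $T(\nu')\ge\psi_*|\nu'(t,\infty)-q(t)|$.

After reflecting $\nu$ and $\psi$, we may assume that $t\ge0$. Since $\nu$ has mean zero, $p<1$. If $p=0$, then $t>0$, and we replace $p$ by $2q(t)$. This leaves $|p-q(t)|$ unchanged. By Lemmas 4.3 and 4.4, in either case

$$p\in J_t,\qquad\Lambda(t,p)\le I(\nu).$$

The interval $J_t$ is open and $\Lambda(t,\cdot)$ is continuous on it. Move $p$ slightly further from $q(t)$, and let $\nu'$ have the corresponding density (4.5). This proves (4.13).

To prove (2.3), put

$$\tilde G(u)=\inf\{\Lambda(t,p):t\in\mathbb R,\ p\in J_t,\ \psi(t)|p-q(t)|\ge u\}.$$

Clearly $G\le\tilde G$. If $T(\nu)>u$ and $I(\nu)<\infty$, then $\psi(t)|\nu(t,\infty)-q(t)|>u$ for some $t$. The same replacement as above gives $\tilde G(u)\le I(\nu)$. So $\tilde G(u)\le G(u+)=G(u)$.

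Completing the square shows that the densities in Lemma 4.3 are exactly the standardized versions of

$$\phi(x)\Big(\frac{1-p}{\Phi(s)}1_{\{x\le s\}}+\frac p{q(s)}1_{\{x>s\}}\Big),\qquad s\in\mathbb R,\ 0<p<1 .$$

This density has mean $d$, second moment $1+sd$ and entropy

$$h_0+\frac{sd}2-p\ln\frac p{q(s)}-(1-p)\ln\frac{1-p}{\Phi(s)} .$$

Standardization moves $s$ to $(s-d)/\sqrt v$ and subtracts $\frac12\ln v$ from the entropy. This gives (2.3).

*The statistic (1.2).* The set $J=\{0<F_\nu<1\}$ is an open interval containing $0$.

Suppose that $w(J)>0$, and take $t\in J\cap\operatorname{supp}w$. The functions $1,x,x^2,1_{\{x\le t\}}$ are linearly independent in $L^1(\nu)$. So there is a bounded $g$ with $\int x^ig\,d\nu=0$ for $i=0,1,2$, such that the continuous function $\Gamma(y)=\int_{-\infty}^yg\,d\nu$ does not vanish at $t$. In particular, $\|\Gamma\|>0$.

For small $\delta$, the laws $\nu_\pm=(1\pm\delta g)\nu$ lie in $\mathcal K$ and have the same second moment as $\nu$. Moreover, $I(\nu_\pm)\to I(\nu)$ as $\delta\to0$, and

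$$T(\nu_+)^2+T(\nu_-)^2=2T(\nu)^2+2\delta^2\|\Gamma\|^2 .$$

So one of $\nu_\pm$ satisfies (4.13).

Suppose that $w(J)=0$. Then $0\notin\operatorname{supp}w$, so $u\ne u_0$. The c.d.f.'s of $\nu$, $\nu^\theta$ and $\delta_0$ agree outside $J$. Hence $T(\nu)=T(\nu^\theta)=u_0$. If $u<u_0$, take $\nu'=\nu$. If $u>u_0$, then $T^*(\nu)\ge u$ forces $\kappa>0$. In that case $T^*(\nu^\theta)>T^*(\nu)$, and we take $\nu'=\nu^\theta$ with $\theta$ near $1$. □

*Proof of Theorems 2.1 and 2.2.* We claim that $L_n\to\nu_F$ a.s. For finite variance, this follows from the strong law of large numbers and the Glivenko–Cantelli theorem.

Otherwise $v_n^2:=n^{-1}\sum X_j^2\to\infty$ a.s. For each $R$,

$$|\bar X_n|\le R+v_n\big(n^{-1}\#\{j\le n:|X_j|>R\}\big)^{1/2}.$$

So $\bar X_n/v_n\to0$ and $s_n/v_n\to1$, and hence $L_n\to\delta_0$ a.s.

If $F$ is admissible, then $\nu_F$ is compatible and $T^*(\nu_F)=T(\nu_F)$. By Lemma 4.2(i), $T_n\to T(\nu_F)$ a.s. Now apply (2.2) along each sample path. □

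*Proof of Theorem 2.3.* If $\|\bar\gamma\|=\infty$, then $T_n$ is always infinite and the $p$–value is $1$. Assume that $\|\bar\gamma\|<\infty$. Put

$$M_n=\max(\ln n,|Y_1|,\dots,|Y_n|),\qquad k_n=\sup_{1\le|x|\le M_n}N(x)/x^2 .$$

Almost surely, $M_n=o(\sqrt n)$, $k_n\to\infty$ and $L_n\to\nu_F$. Fix such a sample path. By (4.4), for $R\ge1$,

$$T_n\le\|\bar\gamma\|+\|\chi_R\|+k_n\int_{|x|>R}x^2dL_n .$$

The upper limit of the last integral is at most $\int_{|x|\ge R}x^2d\nu_F$. Since $R$ is arbitrary, $T_n=o(k_n)$.

Choose $1\le|x_n|\le M_n$ with $N(x_n)\ge k_nx_n^2/2$. Then $|x_n|\to\infty$ and $x_n^2=o(n)$. Fix $0<\varepsilon<1/2$ and let $\ell_n=\lceil\varepsilon n/x_n^2\rceil$.

Now take a new standard normal sample. Its first $\ell_n$ observations lie in $[2x_n,2x_n+1]$ with probability at least

$$\phi(2|x_n|+1)^{\ell_n}=e^{-(2\varepsilon+o(1))n}.$$

Conditionally on this event, the sample mean tends to $0$ and the sample variance tends to $1+4\varepsilon<4$, in probability. So, with conditional probability tending to $1$, these $\ell_n$ observations lie beyond $x_n$ after standardization. By (4.4), the statistic of the new sample is then at least

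$$n^{-1}\ell_nN(x_n)-\|\bar\gamma\|\ge\varepsilon k_n/2-\|\bar\gamma\|,$$

which eventually exceeds $T_n$. Hence $\liminf n^{-1}\ln H_n(T_n)\ge-2\varepsilon$. Let $\varepsilon\to0$. □

*Proof of Proposition 3.1.* We first show that

$$\liminf n^{-1}\ln P_\Phi(T_n\ge u_0-1/n)\ge-h_0, \tag{4.14}$$

$$\limsup n^{-1}\ln P_\Phi(T_n>u_0)\le-h_0-0.07. \tag{4.15}$$

For (4.14), fix $0<c<1/2$ and let $\beta=(1-c^2/3)^{1/2}$. Consider the box $[\beta\sqrt n,\beta\sqrt n+1]\times[-c,c]^{n-1}$. Under the uniform law on it, $\bar X_n\to0$ and $n^{-1}\sum X_j^2\to1$ in probability. So there is a subset of volume $(1-o(1))(2c)^{n-1}$ on which $|Y_j|<1/2$ for all $j\ge2$ and the normal density is $e^{-n(h_0+o(1))}$. On this subset $\bar L_n\le1/n$ on $\operatorname{supp}w$, so $T_n\ge u_0-1/n$. Let $c\uparrow1/2$.

For (4.15), take $a$ so close to $1/2$ that $q(a)>0.3$. For $\nu\in\mathcal K$ and $t\in[1/2,a]$, write $p_+=\nu(t,\infty)$ and $p_-=\nu(-\infty,-t]$. If $T(\nu)>u_0$, then for some such $t$,

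$$(p_+-q)^2+(p_--q)^2>2q^2 .$$

Suppose that $p_+\ge p_-$; the other case is symmetric. If $p_-\ge q$, the left side is at most $(1-2q)^2<2q^2$. Hence $p_-<q$. By concavity in $p_-\in[0,q]$,

$$|p_+-q|>\big(2q^2-(q-p_-)^2\big)^{1/2}\ge q+(\sqrt2-1)p_- .$$

Since $p_+\ge0$, this gives

$$p_+-0.4\,p_-\ge2q(t). \tag{4.16}$$

Passing to the limit, every law with a density in the closure of $\{T>u_0\}$ satisfies (4.16) for some $t\in[1/2,a]$, possibly after reflection. For such a law, apply Gibbs' inequality with the density proportional to $e^{-W}$, where

$$W(x)=2.5(x+1.7)^2-11\cdot1_{\{x>t\}}+4.4\cdot1_{\{x\le-t\}} .$$

We get $h(\nu)\le9.725-22q(t)+\ln\int e^{-W}$. At $t=1/2$, we have $9.725-22q<2.938$ and

$$\int e^{-W}\le e^{-4.4}\sqrt{\pi/2.5}+\frac{e^{-3.6}}6+\frac{e^{-1.1}}{11}<0.049 .$$

So the bound on $h(\nu)$ is below $-0.07$ at $t=1/2$. By continuity, the same holds on $[1/2,a]$ when $a$ is close to $1/2$. Lemma 4.1 now gives (4.15).

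It remains to construct $F$. Let $Z$ be the two-valued variable with mean $0$ and variance $1$ whose positive value is $0.55$. This value has probability greater than $0.76$, and $0.76>(1+\sqrt2)q(1/2)$. So, for $a<0.55$, the law of $Z$ has $T>u_0$. Let $Z'$ be an independent standard normal variable. By Lemma 4.2(i), $T$ is continuous along the laws of $\sqrt{1-\theta}\,Z+\sqrt\theta\,Z'$, $0\le\theta\le1$. Hence $T=u_0$ for some $\theta\in(0,1)$. Let $F$ be the corresponding c.d.f.

By Donsker's theorem and Taylor's formula, $T_n^2-u_0^2$ is asymptotically linear under $F$, with influence function

$$x\mapsto2\int(F(t)-\Phi(t))\Big[1_{\{x\le t\}}-F(t)+F'(t)\Big(x+\frac{t(x^2-1)}2\Big)\Big]w(dt).$$

This is the sum of a polynomial and a bounded, continuous, nonconstant function. Since $F'>0$ everywhere, its variance is positive. Hence each of the events $\{T_n>u_0\}$ and $\{T_n<u_0-1/n\}$ has probability tending to $1/2$. By the Hewitt–Savage zero–one law, each occurs infinitely often a.s. The proposition follows from (4.14) and (4.15). □
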